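\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,enumitem}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Sp}{\operatorname{Sp}}
\newcommand{\Vo}{V_{\rm out}}
\newcommand{\Vi}{V_{\rm in}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\sS}{\mathsf{S}}

\title{\textbf{Which Sharpness Does Shuffled SGD Select?\\
Deep Linear Networks on General Data, Without an Ansatz}}
\author{Claude}
\date{Autonomous unpublished manuscript}

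\begin{document}
\maketitle

\begin{abstract}
The global minima of a deep linear network can be arbitrarily sharp, yet SGD is observed to settle at a reproducible sharpness. Xu, Beneventano, Chuang and Ziyin computed this value under two premises: that SGD minimizes the gradient fluctuation, and that the task is least squares with label noise independent of the input. We remove both. For general data and smooth convex losses with nondegenerate curvature and gradient noise, all minimal-fluctuation solutions share one Hessian spectrum, which an explicit contraction computes. We then prove that SGD with random reshuffling and small steps reaches this spectrum with high probability, from every initialization from which gradient flow reaches a global minimum. This holds at every depth, for every nonzero rank of the optimal predictor, and for all widths that can represent it. Finally, if the noise has condition number $\kappa$ relative to the curvature, the selected sharpness exceeds the minimal one by at most the factor $(\kappa-1)\kappa^{1/(\kappa-1)}/(e\log\kappa)$, and this factor is optimal. At depth $D$ the optimal power of $\kappa$ is $1-1/D$.
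\end{abstract}

\section{Introduction}

When many parameter vectors fit the data equally well, the optimizer decides how sharp the final solution is. Xu, Beneventano, Chuang and Ziyin \cite{xu} studied this choice in a deep linear network trained on a linear teacher with noisy labels. Their main theorem states that the global minima of smallest gradient fluctuation have a common Hessian spectrum, and it gives the trace in closed form. The trace is as small as possible for isotropic label noise and can be arbitrarily large otherwise.

That theorem describes the solutions of a variational problem. Its connection to training is the \emph{minimal fluctuation ansatz}, the hypothesis that SGD ends at those solutions. Later work has tested the hypothesis further, while stating that convergence of SGD remains unproved \cite{arditi}. The theorem also needs the fluctuation of each layer to split into an input factor and a noise factor. This splitting fails on a typical finite training set, even one sampled from the teacher model.

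We prove a stronger theorem that needs neither the ansatz nor the splitting. Our contributions are:
\begin{enumerate}[noitemsep,topsep=2pt,leftmargin=15pt]
\item The Hessian spectrum at minimal fluctuation is unique for general data and convex losses, including cross entropy. It is computed by an iteration with rate $\cos(\pi/D)$, whatever the data (Theorem~\ref{thm:static}).
\item The discrete iterates of SGD with random reshuffling converge to this spectrum, with an explicit rate and an exponentially small failure probability (Theorem~\ref{thm:dynamic}).
\item We determine how much sharper than the flattest solution the limit can be (Theorem~\ref{thm:ratio}):
\begin{enumerate}[noitemsep,topsep=0pt]
\item over all depths and dimensions, the worst ratio is exactly Specht's ratio of $\kappa$;
\item at depth $D$, the worst power is $\kappa^{1-1/D}$, whereas input-independent noise gives at most $\sqrt\kappa$ in fixed dimension.
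\end{enumerate}
\end{enumerate}
The main theorem of \cite{xu} is the special case of Theorem~\ref{thm:static} worked out in Corollary~\ref{cor:independent}.

\section{Assumed or derived?}

\paragraph{The ansatz.} The ansatz comes from backward error analysis. Averaged over the order of the minibatches, one epoch of SGD agrees to second order in the learning rate $\eta$ with gradient flow on a modified loss \cite{smith,beneventano}. However, moving a fixed distance along the set of minima takes of order $\eta^{-2}$ epochs. A one-epoch expansion in expectation does not control a random trajectory for that long. Nor does it show that the nonconvex modified loss is minimized globally.

\paragraph{The noise model.} In a finite sample, residuals and inputs are not independent under the empirical distribution. In classification, the uncertainty of the label depends on the input even in the population. In both cases the noise is described by a fourth-order tensor, and one singular value decomposition no longer solves the problem. We use instead an order-preserving structure in the balance equations between layers.

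\paragraph{Singular and unbounded sets of minima.} The usual small-step theory of SGD assumes a smooth manifold of minima with nondegenerate normal curvature \cite{li}. This can fail at the very points that SGD selects, when the optimal predictor has deficient rank and the network is wide. Wide networks also have weights that affect neither the loss nor the fluctuation, so the modified loss does not confine the iterates. We deal with both problems through one gradient inequality. It holds at the singular points, and its constant deteriorates slowly enough with the norm of the weights to rule out escape.

\section{A solvable model for general data}

This section sets up the model and states the two main theorems. The proofs are in Appendix~\ref{app}.

\paragraph{Notation:} $|\cdot|$ is the Euclidean or Frobenius norm, $\|\cdot\|_*$ is the nuclear norm, and $A^+$ is the pseudoinverse. Eigenvalues $\lambda_i$ are listed in decreasing order. $\E$ averages over the data unless stated otherwise. For $A\succ0$ and $B\succeq0$, the geometric mean
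$A\#B=A^{1/2}(A^{-1/2}BA^{-1/2})^{1/2}A^{1/2}$
is the unique solution $X\succeq0$ of $XA^{-1}X=B$. It is monotone in each argument for the order $\preceq$, and $(aA)\#(bB)=\sqrt{ab}\,(A\#B)$ for $a,b>0$ \cite[Ch.~4]{bhatia}.

\subsection{Model and loss function}

Let $D\ge2$ and $\theta=(W_1,\dots,W_D)$, where $W_k\in\R^{d_k\times d_{k-1}}$, $d_0=d_x$ and $d_D=d_y$. Write
\[
W=W_D\cdots W_1,\qquad A_k=W_D\cdots W_{k+1},\qquad B_k=W_k\cdots W_1,\qquad A_D=I,\quad B_0=I.
\]
The loss on one example is $\ell(x,y,\theta)=\phi(Wx,y)$, where $\phi(\cdot,y)$ is convex and $C^3$. Set
\[
f(W)=\E\,\phi(Wx,y),\qquad L(\theta)=f(W),\qquad G(W)=\nabla\phi(Wx,y)\,x^T.
\]
The data form a finite set whenever we run SGD. Elsewhere they may follow any distribution for which $f$ is $C^2$ and $\E|G(W)|^2<\infty$. We make two assumptions throughout.

\begin{assumption}\label{as:1}
The function $f$ has a minimizer $V\neq0$ whose Hessian $\cH=\nabla^2f(V)$ is positive definite. Every width is at least $r=\operatorname{rank}V$.
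\end{assumption}

\begin{assumption}\label{as:2}
With $G=G(V)$, we have $\cN(u,v):=\E(u^TGv)^2>0$ for all nonzero $u\in\R^{d_y}$ and $v\in\R^{d_x}$.
\end{assumption}

The set of global minima is then $\cM=\{\theta:W=V\}$. We write $L_*=f(V)$ and $\cH(u,v)=\langle uv^T,\cH(uv^T)\rangle$.

The model of \cite{xu} has $\phi(w,y)=\frac12|w-y|^2$ and $y=Vx+\epsilon$, where $x$ and $\epsilon$ are independent and centered, with invertible covariances $\Sigma_x$ and $\Sigma_\epsilon$. There $\cN(u,v)=(u^T\Sigma_\epsilon u)(v^T\Sigma_xv)$. We call this the \emph{independent-noise model}. On a set of at least $d_x+d_y$ examples, Assumption~\ref{as:2} holds whenever the inputs and the residuals $\nabla\phi(Vx,y)$ are each in general linear position.

Softmax cross entropy does not depend on the component of $W_D$ along the all-ones output vector. That component is never updated and contributes only zero Hessian eigenvalues. We discard it, so that $d_y$ is the number of classes minus one.

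\subsection{Sharpness and fluctuation}

\begin{definition}
The sharpness is $T(\theta)=\Tr\nabla^2L(\theta)$ and the fluctuation is $S(\theta)=\E|\nabla\ell(x,y,\theta)|^2$. A minimal-fluctuation solution is a minimizer of $S$ on $\cM$. We write $S_*=\inf_\cM S$ and $T_{\min}=\inf_\cM T$.
\end{definition}

The noise enters through the two order-preserving linear maps
\[
\Phi(Q)=\E[GQG^T],\qquad \Psi(P)=\E[G^TPG].
\]
Indeed $\nabla_{W_k}\ell=A_k^TG(W)B_{k-1}^T$, so on $\cM$
\begin{equation}\label{eq:S}
S(\theta)=\sum_{k=1}^D\Tr[P_k\Phi(Q_{k-1})],\qquad P_k=A_kA_k^T,\quad Q_k=B_k^TB_k .
\end{equation}

\subsection{Random reshuffling}

Suppose that there are $n=mb$ examples, with batch size $b$ and $m\ge2$. In epoch $t$, SGD draws a fresh uniform permutation of the data, cuts it into $m$ batches, and takes one step of size $\eta_t$ on the mean loss of each batch in turn. We write $\theta_t$ for the parameters at the start of epoch $t$. No noise is injected. The following expansion is due to \cite{smith}.

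\begin{lemma}\label{lem:epoch}
Let $\sigma=\frac{n-b}{4b(n-1)}$. One epoch with step size $\eta$ maps $\theta$ to
\[
\theta^+=\theta-m\eta\nabla(L+\sigma\eta S)(\theta)+\eta^2\xi+O\big(\eta^2|\nabla L(\theta)|+\eta^3\big),
\]
where $\xi=O(1)$ has mean zero over the permutation. For small $\eta$, the bounds are uniform over permutations and over bounded sets of $\theta$.
\end{lemma}

\subsection{Main Result}

Fix a factorization $V=\Vo\Vi$ with $\Vo\in\R^{d_y\times r}$ and $\Vi\in\R^{r\times d_x}$. To a tuple $X=(X_1,\dots,X_{D-1})$ of positive definite $r\times r$ matrices, associate
\begin{equation}\label{eq:PQ}
P_k(X)=\Vo X_k\Vo^T,\qquad Q_k(X)=\Vi^TX_k^{-1}\Vi,\qquad P_D(X)=I,\quad Q_0(X)=I,
\end{equation}
and define
\begin{equation}\label{eq:map}
\mathcal F(X)_k=\big(\Vo^T\Phi(Q_{k-1}(X))\Vo\big)^{-1}\,\#\,\big(\Vi\Psi(P_{k+1}(X))\Vi^T\big),\qquad 1\le k<D.
\end{equation}

\begin{theorem}\label{thm:static}
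The map $\mathcal F$ has exactly one fixed point $X^*$. From any starting point, its $j$-th iterate is within $O(\cos^j(\pi/D))$ of $X^*$. Minimal-fluctuation solutions exist, and they are exactly the networks with
\begin{equation}\label{eq:minimizers}
A_k=\Vo(X_k^*)^{1/2}O_k^T,\qquad B_k=O_k(X_k^*)^{-1/2}\Vi,\qquad O_k^TO_k=I_r\qquad(1\le k<D).
\end{equation}
They all have the same Hessian spectrum $(\lambda_i^*)$. Its nonzero part is that of $\cH^{1/2}\Theta\cH^{1/2}$, where
\[
\Theta(Y)=\sum_{k=1}^DP_k(X^*)\,Y\,Q_{k-1}(X^*),\qquad Y\in\R^{d_y\times d_x}.
\]
In particular, they have the same sharpness $T_*=\Tr(\cH\Theta)$. The flattest global minima and $T_{\min}$ are given by the same construction, with $G$ replaced by a centered random matrix of covariance $\cH$.
\end{theorem}

\begin{theorem}\label{thm:dynamic}
Suppose that gradient flow on $L$ from $\theta_0$ converges to a point of $\cM$. There are $\varepsilon,c,C>0$, depending only on the learning problem, the batch size and $\theta_0$, with the following property. Let $\eta_0\ge\eta_1\ge\dots>0$ be a finite or infinite deterministic schedule with
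\begin{equation}\label{eq:schedule}
\sum_t\eta_t^{5/2}\le\varepsilon,\qquad \eta_t\le(1+\varepsilon\eta_t^2)\,\eta_{t+1},
\end{equation}
and put $s_t=\sum_{j<t}\eta_j^2$. With probability at least $1-e^{-c/\eta_0}$, SGD with random reshuffling satisfies $|\theta_t|\le C$ and
\begin{equation}\label{eq:rate}
\max_i\big|\lambda_i(\nabla^2L(\theta_t))-\lambda_i^*\big|\le C\big(e^{-cs_t}+\sqrt{\eta_t}\big)
\end{equation}
simultaneously for all epochs $t$ of the schedule. If $s_t\to\infty$, then on the same event $\theta_t$ converges to a minimal-fluctuation solution, and $T(\theta_t)\to T_*$.
\end{theorem}

The limiting spectrum depends neither on the initialization nor on the batch size, and its nonzero part does not depend on the widths. Theorem~\ref{thm:dynamic} requires no isotropy of the noise, no alignment between the noise and $V$, and no balanced or small initialization. Boundedness of the iterates is part of the conclusion. The hypothesis on gradient flow plays the role of the proviso in \cite{xu} that training reaches a global minimum. Some such hypothesis is needed, because SGD never leaves $\theta_0=0$.

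\section{Insights}

We now specialize the theorems to particular schedules, data and losses.

\paragraph{How long the selection takes.}
\begin{corollary}\label{cor:schedules}
Let $\theta_0$ be as in Theorem~\ref{thm:dynamic}. Each of the following holds with probability at least $1-e^{-c/\eta_0}$.
\begin{enumerate}[label=(\roman*),noitemsep,topsep=2pt]
\item For a small constant step size $\eta$, we have $|T(\theta_t)-T_*|\le C\sqrt\eta$ whenever $C\eta^{-2}\log(1/\eta)\le t\le c\eta^{-5/2}$.
\item For $\eta_t=(t+t_0)^{-a}$ with $2/5<a<1/2$ and $t_0$ large, the weights converge and $T(\theta_t)=T_*+O(t^{-a/2})$.
\end{enumerate}
\end{corollary}
The scale $\eta^{-2}$ is necessary for the weights to approach the solutions \eqref{eq:minimizers}. The quantity $|W_D|^2-|W_1|^2$ takes a single value on these solutions, and along a bounded trajectory it changes by only $O(\eta^2)$ per epoch (Step~1 of Appendix~\ref{app:dynamic}).

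\paragraph{Independent noise gives the known formula.}
\begin{corollary}\label{cor:independent}
In the independent-noise model, let $\Omega=(\Sigma_\epsilon^{1/2}V\Sigma_xV^T\Sigma_\epsilon^{1/2})^{1/2}$ and $\omega=\Tr\Omega$. Then
\begin{equation}\label{eq:xu}
T_*=\big(\omega^{2D-2}\Tr\Sigma_\epsilon\Tr\Sigma_x\big)^{1/D}\left[(D-1)\frac{\Tr(\Sigma_\epsilon^{-1}\Omega)}{\omega}+\frac{d_y}{\Tr\Sigma_\epsilon}\right].
\end{equation}
If $\kappa$ is the condition number of $\Sigma_\epsilon$, then $T_*\le\max(\sqrt\kappa,d_y)\,T_{\min}$.

Suppose also that $\E|x|^4<\infty$ and that all widths are at least $\min(d_x,d_y)$. Then, almost surely, the first $n$ points of an i.i.d.\ sample satisfy Assumptions~\ref{as:1} and~\ref{as:2} for all large $n$, and their selected spectrum tends to that of the population.
\end{corollary}
Equation \eqref{eq:xu} is the formula of \cite[Theorem~1]{xu}. By Theorem~\ref{thm:dynamic}, it is the large-sample limit of the sharpness that shuffled SGD reaches. For full-rank teachers, \cite[Corollary~1]{xu} places the growth of $T_*$ between $\sqrt\kappa$ and $\kappa$. The upper bound above closes this gap at $\sqrt\kappa$.

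\paragraph{Imbalanced labels need not sharpen a classifier.}
\begin{corollary}\label{cor:softmax}
For softmax cross entropy, suppose that the conditional law of the label is the one predicted by $V$. Then the minimal-fluctuation solutions are exactly the flattest global minima.
\end{corollary}
The class probabilities here may be arbitrarily uneven. The curvature of the loss is uneven in the same way, and the two effects cancel. Sharpening requires a mismatch between noise and curvature, which we quantify next.

\section{General Theory}\label{sec:general}

Define the condition number of the noise relative to the curvature by
\[
\kappa=\max_{u,v\ne0}\frac{\cN(u,v)}{\cH(u,v)}\Big/\min_{u,v\ne0}\frac{\cN(u,v)}{\cH(u,v)} .
\]
In the independent-noise model this is the condition number of $\Sigma_\epsilon$. A pointwise comparison of $S$ and $T$, as in \cite[Section~5]{xu}, gives $T_*\le\kappa T_{\min}$. The optimal factor is Specht's ratio \cite{specht},
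\[
\Sp(\kappa)=\frac{(\kappa-1)\kappa^{1/(\kappa-1)}}{e\log\kappa},\qquad\Sp(1)=1,
\]
which is known as the best constant in the reverse inequality of arithmetic and geometric means.

\begin{theorem}\label{thm:ratio}
Let $d=\max(d_x,d_y)$.
\begin{enumerate}[label=(\roman*),noitemsep,topsep=2pt]
\item $T_*\le\Sp(\kappa)\,T_{\min}$.
\item $T_*\le Dd^2\kappa^{1-1/D}\,T_{\min}$.
\item For each $\kappa>1$, the supremum of $T_*/T_{\min}$ over all depths, dimensions, losses and finite data sets with this $\kappa$ equals $\Sp(\kappa)$.
\item For each $D\ge2$ and $\kappa>1$, there is a finite data set with this $\kappa$, the loss $\frac12|w-y|^2$ and $d_x=d_y=D$, for which $T_*\ge D^{-3D}\kappa^{1-1/D}\,T_{\min}$.
\end{enumerate}
\end{theorem}

The proof uses coordinates in which $S$ and $T$ are sums of exponentials. Fix invertible $r\times r$ matrices $g_k$ and let $X_k=g_k\diag(e^{\zeta_{k,1}},\dots,e^{\zeta_{k,r}})g_k^T$. Let $u_{k,i}$ be the columns of $\Vo g_k$, and let $v_{k,j}^T$ be the rows of $g_k^{-1}\Vi$. Take $(u_{D,i})$ and $(v_{0,j})$ to be the standard bases, and set $\zeta_{0,j}=\zeta_{D,i}=0$. All these vectors are nonzero. Substituting \eqref{eq:PQ} into \eqref{eq:S} gives
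\begin{equation}\label{eq:exp}
\bar S(X):=\sum_{k=1}^D\Tr[P_k(X)\Phi(Q_{k-1}(X))]=\sum_{k,i,j}\cN(u_{k,i},v_{k-1,j})\,e^{\zeta_{k,i}-\zeta_{k-1,j}}.
\end{equation}
The sharpness is the same sum with $\cH$ in place of $\cN$ (Step~4 of Appendix~\ref{app:static}). By simultaneous diagonalization, any two tuples lie in one such family, with the first at $\zeta=0$.

\begin{proof}[Proof of (i)]
If $\kappa=1$, then $S$ is proportional to $T$ on $\cM$ and the claim is immediate. Let $\kappa>1$. Choose the family so that the flattest tuple is at $0$ and $X^*$ is at $\zeta$. Rescaling $\cN$ does not change $X^*$, so we may assume that $\cN(u,v)/\cH(u,v)\in[1,\kappa]$. For an index $\alpha=(k,i,j)$ put
\[
h_\alpha=\cH(u_{k,i},v_{k-1,j}),\qquad n_\alpha=\cN(u_{k,i},v_{k-1,j})/h_\alpha,\qquad w_\alpha=\zeta_{k,i}-\zeta_{k-1,j}.
\]
Then $T_{\min}=\sum h_\alpha$ and $T_*=\sum h_\alpha e^{w_\alpha}$. The function $s\mapsto\sum h_\alpha n_\alpha e^{sw_\alpha}$ is minimized at $s=1$, so $\sum h_\alpha n_\alpha w_\alpha e^{w_\alpha}=0$.

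For $y>0$ we have $\max_we^w(1-yw)=ye^{1/y-1}$, which is convex in $y$. With $\lambda=(1-1/\kappa)/\log\kappa$, this function equals $\Sp(\kappa)$ at both $y=\lambda$ and $y=\lambda\kappa$. It is therefore at most $\Sp(\kappa)$ at every $y=\lambda n_\alpha$, and
\[
T_*=\sum_\alpha h_\alpha e^{w_\alpha}(1-\lambda n_\alpha w_\alpha)\le\Sp(\kappa)\sum_\alpha h_\alpha .\qedhere
\]
\end{proof}

Parts (ii)--(iv) are proved in Appendix~\ref{app:ratio}. As $\kappa\to1$, we have $\Sp(\kappa)-1\sim\frac18\log^2\kappa$, so a small mismatch has only a second-order cost. As $\kappa\to\infty$, we have $\Sp(\kappa)\sim\kappa/(e\log\kappa)$. Part (iv) and Corollary~\ref{cor:independent} show that from depth three onward, input-dependent noise can sharpen at a higher power of $\kappa$ than independent noise can in fixed dimension.

\section{Related Works}

\paragraph{Minimal fluctuation.} The closest work is \cite{xu}, which builds on the explicit minimizers found in \cite{thermo}. The principle that symmetry balances the gradient noise of adjacent layers, and its application to two-layer factorization, come from \cite{symmetry}. Our fixed point equation is this balance condition. Arditi et al.\ \cite{arditi} write the problem in terms of Gram matrices, as we do, for the identity teacher with independent noise. Theorem~\ref{thm:static} solves the coupled equations at every depth for general noise.

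\paragraph{Long-time behavior of SGD.} The regularizer induced by sampling without replacement was identified in \cite{smith} and studied further in \cite{beneventano}. For independently sampled batches, Li, Wang and Arora \cite{li} derive a limiting equation on a smooth manifold of minima. With injected isotropic label noise it is the gradient flow of the Hessian trace. Global convergence of that flow is known for certain two-layer nonlinear networks \cite{gatmiry} and for two-layer matrix sensing \cite{stromme}. For deep linear networks with a regularized square loss, \cite{nguegnang} proves that SGD approaches the set of critical points. We know of no earlier proof that shuffled SGD reaches the minimal-fluctuation solutions of a deep network.

\paragraph{Geometry of deep linear networks.} Fang, Calhoun and Bi \cite{fang} determine the least top Hessian eigenvalue over the global minima, settling a conjecture of \cite{mulayoff}, and find the worst ratio between balanced and flattest minima. Theorem~\ref{thm:ratio} answers the analogous question for the Hessian trace and the minima selected by SGD. Convexity along symmetry orbits is the idea behind the Kempf--Ness theorem, which Lindsey and Menon \cite{lindsey} apply to weight decay in linear networks. Combining such convexity with contraction in Thompson's metric \cite{thompson} follows the approach of \cite{sra}. We also use the conservation laws of gradient flow \cite{arora}, their use for bounding the weights \cite{bah}, and \L{}ojasiewicz's argument for bounding the length of a trajectory \cite{absil}.

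\section{Conclusion}

For deep linear networks trained with random reshuffling and small steps, the minimal fluctuation ansatz is a theorem. The limiting Hessian spectrum is unique for general data and losses, and the mismatch between noise and curvature gives an optimal bound on its trace.

The results have several limitations. Theorem~\ref{thm:dynamic} uses sampling without replacement and makes no claim about online SGD, which the experiments of \cite{xu} use. Its constants depend on the training set, and $\eta$ must be small compared with the inverse length of an epoch. It therefore says nothing about the edge of stability. We do not claim that the exponent $5/2$ in \eqref{eq:schedule} or the error $\sqrt{\eta_t}$ is optimal. Finally, our assumptions exclude data that the network fits exactly and networks narrower than the rank of $V$.

\appendix
\section{Theory}\label{app}

We treat $z=(A_k,B_k)_{1\le k<D}$ as a tuple of free matrices, and write $z(\theta)$ for the tuple that comes from a network. Let
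\[
\cZ(W)=\{z:A_kB_k=W\text{ for all }k\}.
\]
Let $\sS(z)$ be the sum in \eqref{eq:S}, and let $\sS_W(z)$ be the same sum with $G(W)$ in place of $G$. Then $S(\theta)=\sS_W(z(\theta))$ for every $\theta$. Write $z(X,O)$ for the tuple \eqref{eq:minimizers} with $X$ in place of $X^*$, so that $\sS(z(X,O))=\bar S(X)$.

By Assumption~\ref{as:2}, $\nu=\min_{|u|=|v|=1}\cN(u,v)$ is positive. Spectral decomposition gives
\begin{equation}\label{eq:nu}
\Tr[P\Phi(Q)]\ge\nu\Tr P\Tr Q\qquad(P,Q\succeq0).
\end{equation}
In particular, $\Phi$ and $\Psi$ send nonzero positive semidefinite matrices to positive definite ones, so \eqref{eq:map} is well defined. The positive constants $c$ and $C$ may change from line to line.

\subsection{Proof of Lemma~\ref{lem:epoch}}
\begin{proof}
Let $L_1,\dots,L_m$ be the batch losses, so that $\sum_jL_j=mL$. Taylor expansion gives
\[
\theta^+=\theta-m\eta\nabla L+\eta^2\Xi+O(\eta^3),\qquad\Xi=\sum_{i<j}\nabla^2L_j\nabla L_i,
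\]
with all derivatives taken at $\theta$. Let $\E_\pi$ average over the permutation. The batches are exchangeable, so
\[
\E_\pi\Xi=\frac12\E_\pi\sum_{i\ne j}\nabla^2L_j\nabla L_i=\frac{m^2}2\nabla^2L\nabla L-\frac m4\nabla\E_\pi|\nabla L_1|^2 .
\]
The variance formula for sampling without replacement gives $\E_\pi|\nabla L_1|^2=|\nabla L|^2+4\sigma(S-|\nabla L|^2)$. Hence $\E_\pi\Xi=-m\sigma\nabla S+O(|\nabla L|)$. Take $\xi=\Xi-\E_\pi\Xi$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:static}}\label{app:static}
\begin{proof}
Step 1: Contraction.

For two tuples $X$ and $X'$, let $\Delta_k$ be the least $s\ge0$ with $e^{-s}X_k\preceq X_k'\preceq e^sX_k$, and set $\Delta_0=\Delta_D=0$. This is Thompson's metric. It is complete on the positive definite matrices and equivalent to the Euclidean metric on their compact subsets \cite{thompson}. Since $\Phi$ and $\Psi$ preserve order, the first arguments of $\#$ in \eqref{eq:map} for $X$ and $X'$ are at distance at most $\Delta_{k-1}$. The second arguments are at distance at most $\Delta_{k+1}$. By monotonicity and homogeneity of $\#$, the distance between $\mathcal F(X)_k$ and $\mathcal F(X')_k$ is at most $(\Delta_{k-1}+\Delta_{k+1})/2$. Because
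\[
\sin\tfrac{\pi(k-1)}D+\sin\tfrac{\pi(k+1)}D=2\cos\tfrac\pi D\,\sin\tfrac{\pi k}D,
\]
the map $\mathcal F$ contracts the metric $\max_{0<k<D}\Delta_k/\sin(\pi k/D)$ by the factor $\cos(\pi/D)$. Banach's theorem gives the first two claims.

\medskip\noindent Step 2: The fixed point minimizes $\bar S$.

We have
\begin{equation}\label{eq:gradX}
\nabla_{X_k}\bar S=\Vo^T\Phi(Q_{k-1}(X))\Vo-X_k^{-1}\Vi\Psi(P_{k+1}(X))\Vi^TX_k^{-1}.
\end{equation}
Thus the critical points of $\bar S$ are the fixed points of $\mathcal F$, and $X^*$ is the only one. Consider a family \eqref{eq:exp} with $X^*$ at $0$. Along a line $s\mapsto s\zeta$, the second derivative of $\bar S$ is positive unless $\zeta_{k,i}=\zeta_{k-1,j}$ for all $k,i,j$, which forces $\zeta=0$. These lines reach every tuple, and their velocities at $X^*$ cover every symmetric direction. So $X^*$ is the unique minimizer and has a positive definite Hessian. Consequently, on each compact set of positive definite tuples,
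\begin{equation}\label{eq:growthX}
\bar S(X)-\bar S(X^*)\ge c|X-X^*|^2 .
\end{equation}

\noindent Step 3: Reduction to $r$ hidden directions.

Let $z\in\cZ(V)$ with $|z|\le M$. Constants in this step depend on $M$. Let $\Pi_k$ be the orthogonal projector onto the range of $A_k^+V=A_k^+A_kB_k$. It has rank $r$, because $A_kA_k^+V=V$. Its range lies in the row space of $A_k$, so $\Pi_kB_k=A_k^+V$ and $A_k\Pi_kB_k=V$.

Put $z'=(A_k\Pi_k,\Pi_kB_k)_k$, and write $\Pi_k=\tilde O\tilde O^T$ with $\tilde O^T\tilde O=I_r$. Then $(A_k\tilde O)(\tilde O^TB_k)$ is a rank factorization of $V$, so $A_k\tilde O=\Vo g$ and $\tilde O^TB_k=g^{-1}\Vi$ for some invertible $g$. The polar decomposition of $g$ shows that $z'=z(X,O)$ for some $X$ and $O$. Since $|z'|\le M$, both $X_k$ and $X_k^{-1}$ are bounded.

Let $P_k'$ and $Q_k'$ be the Gram matrices of $z'$. The differences $P_k-P_k'=A_k(I-\Pi_k)A_k^T$ and $Q_k-Q_k'=B_k^T(I-\Pi_k)B_k$ are positive semidefinite, and their traces sum to $|z-z'|^2$. All Gram matrices of $z$ and $z'$ have trace at least $\min(1,|V|^2/M^2)$. By \eqref{eq:nu},
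\[
\sS(z)-\sS(z')=\sum_k\Big(\Tr[(P_k-P_k')\Phi(Q_{k-1})]+\Tr[P_k'\Phi(Q_{k-1}-Q_{k-1}')]\Big)\ge c|z-z'|^2 .
\]
Let $\cZ_*$ be the compact set of all tuples $z(X^*,O)$, and let $\delta(z)$ be the distance from $z$ to $\cZ_*$. Combining the last display with \eqref{eq:growthX} and $|z(X,O)-z(X^*,O)|\le C|X-X^*|$ gives
\begin{equation}\label{eq:growth}
\sS(z)-\bar S(X^*)\ge c\,\delta(z)^2\qquad(z\in\cZ(V),\ |z|\le M).
\end{equation}
Every tuple in $\cZ_*$ comes from a network: take $W_1=B_1$, $W_D=A_{D-1}$, and $W_k=O_k(X_k^*)^{-1/2}(X_{k-1}^*)^{1/2}O_{k-1}^T$ for $1<k<D$. Hence $S_*=\bar S(X^*)$, a value that does not depend on the widths, and the minimizers are given by \eqref{eq:minimizers}.

\medskip\noindent Step 4: The Hessian.

The derivative of $\theta\mapsto W$ is the map $J(z):v\mapsto\sum_kA_kv_kB_{k-1}$. Since $\nabla f(V)=0$, the Hessian on $\cM$ is $J^T\cH J$. Its nonzero eigenvalues are those of $\cH^{1/2}JJ^T\cH^{1/2}$. Moreover $JJ^T(Y)=\sum_kP_kYQ_{k-1}$, which equals $\Theta(Y)$ on $\cZ_*$.

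Finally, if $\tilde G$ is centered with covariance $\cH$, then on $\cM$
\[
T=\E\langle\tilde G,JJ^T\tilde G\rangle=\sum_k\Tr\big[P_k\,\E(\tilde GQ_{k-1}\tilde G^T)\big].
\]
This is \eqref{eq:S} for $\tilde G$. Since $\E(u^T\tilde Gv)^2=\cH(u,v)>0$, Steps 1--3 apply to $T$ as well.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:dynamic}}\label{app:dynamic}

Write $\rho=W-V$ and $\delta=\delta(z(\theta))$. Fix $\rho_1>0$ such that for $|\rho|\le\rho_1$ and all $u,v$,
\begin{equation}\label{eq:rho1}
\begin{gathered}
|W|\ge|V|/2,\qquad \E(u^TG(W)v)^2\ge\tfrac\nu2|u|^2|v|^2,\\
c|\rho|^2\le f(W)-L_*\le C|\rho|^2,\qquad\langle\nabla f(W),\rho+\rho V^+\rho\rangle\ge c|\rho|^2 .
\end{gathered}
\end{equation}
By convexity, there is $\bar l>0$ such that $f(W)-L_*\le\bar l$ implies $|\rho|\le\rho_1$. The proof uses Lemmas~\ref{lem:coercive}--\ref{lem:direction}, which are deterministic and are proved afterwards.

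\begin{proof}
We decrease $\varepsilon$ finitely many times. This also makes $\eta_0\le\varepsilon^{2/5}$ small. For a finite schedule, the argument stops at the last epoch.

\medskip\noindent Step 1: Reaching an excess loss of order $\eta$.

Let $\Gamma_k=W_{k+1}^TW_{k+1}-W_kW_k^T$. Every batch loss $L_j$ satisfies $W_{k+1}^T\nabla_{W_{k+1}}L_j=(\nabla_{W_k}L_j)W_k^T$. Hence gradient flow conserves $\Gamma_k$, and on bounded sets one epoch changes $\Gamma_k$ by $O(\eta^2)$. The set
\[
\mathcal K=\Big\{\theta:L(\theta)-L_*\le\bar l,\ \max_k|\Gamma_k(\theta)-\Gamma_k(\theta_0)|\le1\Big\}
\]
is compact. Otherwise, normalizing an unbounded sequence in $\mathcal K$ would give in the limit a network of unit norm with $W=0$ and all $\Gamma_k=0$. For such a network $WW^T=(W_DW_D^T)^D$ and all layers have equal norm, which is a contradiction.

Choose a time $u$ at which gradient flow has excess loss at most $\bar l/2$. Let $t_1$ be the first epoch with $m\sum_{t<t_1}\eta_t\ge u$. An epoch is an Euler step of length $m\eta_t$ with error $O(\eta_t^2)$. By Gronwall's inequality, for any permutations, the iterates stay within $O(\eta_0)$ of the flow up to $t_1$. Thus $\theta_{t_1}\in\mathcal K$, and both $s_{t_1}$ and $|\Gamma_k(\theta_{t_1})-\Gamma_k(\theta_0)|$ are $O(\eta_0)$.

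Put $l_t=L(\theta_t)-L_*$. On bounded sets, the expansion $\theta^+=\theta-m\eta\nabla L+O(\eta^2)$ and Young's inequality give
\begin{equation}\label{eq:descentL}
l_{t+1}\le l_t-\tfrac m2\eta_t|\nabla L(\theta_t)|^2+C\eta_t^3 .
\end{equation}
Lemma~\ref{lem:lift} with $Y_1=\dots=Y_{D-1}=0$ shows that $|\nabla L|\ge c(L-L_*)$ on $\mathcal K$. So there is $c_0>0$ such that, for every sufficiently large $K_1$,
\[
l_{t+1}\le l_t-c_0\eta_tl_t^2\qquad\text{if }\theta_t\in\mathcal K\text{ and }l_t>K_1\eta_t .
\]
Suppose that $\theta_j\in\mathcal K$, $s_j\le1$ and $l_j>K_1\eta_j$ for $t_1\le j\le t$. By \eqref{eq:schedule}, $\eta_t\ge\eta_0e^{-\varepsilon s_t}\ge\eta_0/2$. Summing $1/l_{j+1}\ge1/l_j+c_0\eta_j$ gives $c_0\sum_{j=t_1}^{t-1}\eta_j\le2/(K_1\eta_0)$, and therefore
\[
s_{t+1}-s_{t_1}\le\frac2{c_0K_1}+\eta_0^2 .
\]
Over these epochs the matrices $\Gamma_k$ move by at most $C(s_{t+1}-s_{t_1})$. Fix $K_1$ large and then take $\varepsilon$ small, so that $\theta_{t+1}\in\mathcal K$ and $s_{t+1}\le1$. Each such epoch adds at least $\eta_0^2/4$ to $s_t$, so this can happen only finitely often. Hence the stopping time $t_2=\min\{t\ge t_1:l_t\le K_1\eta_t\}$ satisfies
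\[
\theta_{t_2}\in\mathcal K,\qquad s_{t_2}\le1 .
\]
Up to $t_2$ the iterates are bounded and $s_t\le1$, so \eqref{eq:rate} holds there for large $C$.

\medskip\noindent Step 2: A gradient inequality.

For a constant $K\ge0$ chosen below, define
\[
U_\eta(\theta)=\frac{L(\theta)-L_*}{\sigma\eta}+S(\theta)-S_*+K\eta,\qquad\bar U=\frac{K_1}\sigma+\max_{\mathcal K}S+1 .
\]
Suppose that $\eta\le\eta_0$ and $U_\eta(\theta)\le\bar U+2$. Then $S$ and $(L-L_*)/(\sigma\eta)$ are both at most $S_*+\bar U+2$. For small $\varepsilon$, Lemma~\ref{lem:coercive} gives $|z(\theta)|\le M$ with $M$ independent of $K$. Also $|\rho|=O(\sqrt\eta)$, so Lemma~\ref{lem:direction} applies with this $M$. By part (a) of that lemma, \eqref{eq:rho1} and Young's inequality, we can fix $K$ so that
\begin{equation}\label{eq:equiv}
\eta+c\big(\delta^2+|\rho|^2/\eta\big)\le U_\eta\le C\big(\eta+\delta^2+|\rho|^2/\eta\big).
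\end{equation}
The direction $v$ from part (b) then satisfies $|v|\le C(1+|\theta|)\sqrt{U_\eta}$ and
\[
-\langle\nabla U_\eta,v\rangle\ge c|\rho|^2/\eta+c\delta^2-C|\rho|\ge cU_\eta-C\eta .
\]
The Cauchy--Schwarz and Young inequalities now give
\begin{equation}\label{eq:PL}
(1+|\theta|)^2\,|\nabla U_\eta(\theta)|^2\ge c_1U_\eta(\theta)-C\eta\qquad\text{whenever }U_\eta(\theta)\le\bar U+2 .
\end{equation}
No bound on $|\theta|$ has been used to obtain $c_1$. We may therefore define
\[
\gamma=m\sigma,\qquad a=\frac{\gamma\min(1,c_1)}{16},\qquad N=\Big(2+\max_{\mathcal K}|\theta|\Big)\exp\Big(1+\frac\gamma a\big(\sqrt{\bar U+1}+1\big)\Big).
\]
From now on $c$, $C$ and $\varepsilon$ may depend on $N$. Write $U_t=U_{\eta_t}(\theta_t)$ and $g_t=\nabla U_{\eta_t}(\theta_t)$. For $K\eta_0\le1$ we have $U_{t_2}\le\bar U$. Let $\tau$ be the first $t\ge t_2$ with $U_t>\bar U+2$ or $|\theta_t|>N$.

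\medskip\noindent Step 3: One epoch.

For $t_2\le t<\tau$ we have $|\nabla L(\theta_t)|\le C\sqrt{\eta_t}$, so Lemma~\ref{lem:epoch} reads
\begin{equation}\label{eq:update}
\theta_{t+1}=\theta_t-\gamma\eta_t^2g_t+\eta_t^2\xi_t+O(\eta_t^{5/2}).
\end{equation}
Here $|\xi_t|\le C$, and $\xi_t$ has mean zero given the past. On bounded sets $|\nabla^2U_\eta|\le C/\eta$. Thus
\[
U_{\eta_t}(\theta_{t+1})\le U_t-\gamma\eta_t^2|g_t|^2+\eta_t^2\langle g_t,\xi_t\rangle+C\eta_t^{5/2}|g_t|+C\eta_t^3(|g_t|^2+1).
\]
By \eqref{eq:schedule}, $1/\eta_{t+1}-1/\eta_t\le\varepsilon\eta_t$. By \eqref{eq:descentL} and \eqref{eq:equiv}, $l_{t+1}\le C\eta_tU_t$. Replacing $\eta_t$ by $\eta_{t+1}$ on the left therefore adds at most $C\varepsilon\eta_t^2U_t$.

Define $\psi_t=\eta_t\big(\langle g_t,\xi_t\rangle-\frac\gamma4|g_t|^2\big)$ for $t_2\le t<\tau$, and $\psi_t=0$ otherwise. For small $\varepsilon$, Young's inequality gives
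\[
U_{t+1}\le U_t-\tfrac\gamma2\eta_t^2|g_t|^2+\eta_t\psi_t+C\varepsilon\eta_t^2U_t+C\eta_t^3 .
\]
Apply \eqref{eq:PL} to half of the negative term, and take $C\varepsilon\le\gamma c_1/(8(1+N)^2)$. This yields
\begin{equation}\label{eq:onestep}
U_{t+1}\le U_t-a\eta_t^2\Big(|g_t|^2+\frac{2U_t}{(1+|\theta_t|)^2}\Big)+\eta_t\psi_t+C\eta_t^3\qquad(t_2\le t<\tau).
\end{equation}

\noindent Step 4: Controlling the noise.

By Hoeffding's lemma, for $t_2\le t<\tau$ the conditional mean of $e^{\lambda\psi_t}$ given the past is at most
\[
\exp\big((C\lambda^2\eta_t^2-\tfrac\gamma4\lambda\eta_t)|g_t|^2\big).
\]
This is at most $1$ when $0\le\lambda\le c/\eta_t$. The steps are nonincreasing, so for each fixed $j$ the process $\exp(\frac c{\eta_j}\sum_{i=j}^{t-1}\psi_i)$, $t\ge j$, is a supermartingale. By the maximal inequality and a union bound over $j$, all sums $\sum_{i=j}^{t-1}\psi_i$ are at most $1$, except with probability at most
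\[
\sum_je^{-c/\eta_j}\le e^{-c/(2\eta_0)}\sum_j\eta_j^{5/2}.
\]
Next, let $\mathfrak m_t=\sum_{t_2\le j<\min(t,\tau)}\eta_j^2\xi_j$. Since $\sum_j\eta_j^4\le\eta_0^{3/2}$, this martingale converges almost surely. The maximal Azuma inequality, applied to each coordinate, gives $\sup_t|\mathfrak m_t|\le1$ except with probability at most $C\exp(-c\eta_0^{-3/2})$. We work on the event where all these properties hold. After adjusting $c$, it has probability at least $1-e^{-c/\eta_0}$.

Set $\chi_0=0$ and $\chi_{t+1}=\max(0,\chi_t+\psi_t)$. Then $\chi_t=\max_{j\le t}\sum_{i=j}^{t-1}\psi_i\in[0,1]$. Define $\tilde U_t=U_t+\eta_t(1-\chi_t)$. We always have $U_t\ge\eta_t$, either by \eqref{eq:equiv} or because $U_t>\bar U+2$. Hence $\eta_t\le U_t\le\tilde U_t\le2U_t$. Moreover,
\[
\eta_{t+1}(1-\chi_{t+1})\le\eta_t(1-\chi_{t+1})\le\eta_t(1-\chi_t)-\eta_t\psi_t .
\]
Adding this to \eqref{eq:onestep} removes the noise term:
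\begin{equation}\label{eq:pathwise}
\tilde U_{t+1}\le\tilde U_t-a\eta_t^2\Big(|g_t|^2+\frac{\tilde U_t}{(1+|\theta_t|)^2}\Big)+C\eta_t^3\qquad(t_2\le t<\tau).
\end{equation}

\noindent Step 5: The iterates do not escape.

With $c_2=a/(1+N)^2$, inequality \eqref{eq:pathwise} gives $\tilde U_{t+1}\le(1-c_2\eta_t^2)\tilde U_t+C\eta_t^3$. Put $C'=2C/c_2$ and take $\varepsilon\le c_2/2$. Since $\eta_t-\eta_{t+1}\le\varepsilon\eta_t^3$,
\[
\tilde U_{t+1}-C'\eta_{t+1}\le(1-c_2\eta_t^2)(\tilde U_t-C'\eta_t).
\]
It follows that
\begin{equation}\label{eq:decay}
U_t\le(\bar U+1)e^{-c_2(s_t-s_{t_2})}+C'\eta_t\qquad(t_2\le t\le\tau).
\end{equation}
For small $\varepsilon$, the right side is at most $\bar U+2$.

To bound the norm, use $\sqrt y\le\sqrt x+(y-x)/(2\sqrt x)$ in \eqref{eq:pathwise}, together with $\tilde U_t\ge\eta_t$ and the inequality of arithmetic and geometric means. This gives
\[
\sqrt{\tilde U_{t+1}}\le\sqrt{\tilde U_t}-\frac{a\eta_t^2|g_t|}{1+|\theta_t|}+C\eta_t^{5/2}.
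\]
Summing, with $C\varepsilon\le1$, we obtain
\begin{equation}\label{eq:length}
\sum_{t_2\le t<\tau}\frac{\eta_t^2|g_t|}{1+|\theta_t|}\le\frac{\sqrt{\bar U+1}+1}a .
\end{equation}
Let $\hat\theta_t=\theta_t-\mathfrak m_t$, so that $2+|\hat\theta_t|\ge1+|\theta_t|$. By \eqref{eq:update},
\[
\log(2+|\hat\theta_{t+1}|)-\log(2+|\hat\theta_t|)\le\frac{\gamma\eta_t^2|g_t|}{1+|\theta_t|}+C\eta_t^{5/2}.
\]
By \eqref{eq:length} and the definition of $N$, we get $|\theta_t|<N$ for $t_2\le t\le\tau$. Neither condition that defines $\tau$ can occur, so $\tau=\infty$.

\medskip\noindent Step 6: The spectrum and the limit.

By \eqref{eq:equiv}, \eqref{eq:decay} and $s_{t_2}\le1$, we have $\delta+|\rho|\le C(e^{-cs_t}+\sqrt{\eta_t})$ at $\theta_t$. Let $z^*\in\cZ_*$ be nearest to $z=z(\theta_t)$. Since $|\theta_t|\le N$,
\[
\nabla^2L(\theta_t)=J(z)^T\nabla^2f(W)J(z)+O(|\rho|)=J(z^*)^T\cH J(z^*)+O(\delta+|\rho|).
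\]
The matrix $J(z^*)^T\cH J(z^*)$ has spectrum $(\lambda_i^*)$, so Weyl's inequality gives \eqref{eq:rate}.

For an infinite schedule, \eqref{eq:update} and \eqref{eq:length} show that the increments of $\hat\theta_t$ are absolutely summable. Since $\mathfrak m_t$ converges, so does $\theta_t$. If $s_t\to\infty$, then $\delta\to0$, and the limit is a minimal-fluctuation solution.
\end{proof}

It remains to prove the three deterministic lemmas.

\begin{lemma}\label{lem:coercive}
Let $z\in\cZ(W)$, and suppose that the first two inequalities of \eqref{eq:rho1} hold. Then $|z|$ is bounded in terms of $\nu$, $|V|$, $D$ and an upper bound on $\sS_W(z)$.
\end{lemma}
\begin{proof}
As in \eqref{eq:nu}, we have $\Tr P_k\Tr Q_{k-1}\le2\sS_W(z)/\nu$ for $1\le k\le D$. Since $Q_0=I$ and $P_D=I$, this bounds $\Tr P_1$ and $\Tr Q_{D-1}$. Also $\Tr P_k\Tr Q_k\ge|W|^2\ge|V|^2/4$ for $1\le k<D$. Thus $\Tr P_{k+1}\le C\Tr P_k$ and $\Tr Q_{k-1}\le C\Tr Q_k$, and induction bounds all the traces.
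\end{proof}

Let $p=VV^+$ and $q=V^+V$ be the projectors onto the column space and the row space of $V$.

\begin{lemma}\label{lem:lift}
Let $|\rho|\le\rho_1$, and let $Y_k\in\R^{d_k\times d_k}$ be arbitrary for $0<k<D$. Put
\[
Y_0=I-q+V^+\rho,\qquad Y_D=-(I-p)-\rho V^+,\qquad v_k=Y_kW_k-W_kY_{k-1}\quad(1\le k\le D).
\]
The derivatives in the direction $v$ satisfy
\[
\dot A_k=Y_DA_k-A_kY_k,\qquad\dot B_k=Y_kB_k-B_kY_0,\qquad\dot W=-2(\rho+\rho V^+\rho),\qquad\langle\nabla L,v\rangle\le-c|\rho|^2 .
\]
\end{lemma}
\begin{proof}
The sums given by the product rule telescope. This proves the first two formulas and $\dot W=Y_DW-WY_0$. Substituting $W=V+\rho$ gives the third formula. The inequality then follows from \eqref{eq:rho1}.
\end{proof}

\begin{lemma}\label{lem:direction}
For each $M$ there are $\rho_0\in(0,\rho_1]$ and $c,C>0$ such that every $\theta$ with $|z(\theta)|\le M$ and $|\rho|\le\rho_0$ satisfies the following.
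\begin{enumerate}[label=(\alph*),noitemsep,topsep=2pt]
\item $c\delta^2-C|\rho|\le S(\theta)-S_*\le C\delta^2+C|\rho|$.
\item There is a direction $v$ with
\[
|v|\le C(1+|\theta|)\delta,\qquad\langle\nabla L,v\rangle\le-c|\rho|^2,\qquad\langle\nabla S,v\rangle\le-c\delta^2+C|\rho| .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
All constants may depend on $M$, but none depends on $|\theta|$. Let $z=z(\theta)$, and let $z^*=(A_k^*,B_k^*)_k$ be a nearest point of $\cZ_*$. We have $S(\theta)=\sS(z)+O(|\rho|)$ and $|\rho|=|A_1B_1-A_1^*B_1^*|\le C\delta$.

\medskip\noindent Step 1: The lower bound in (a).

For $\rho=0$ this is \eqref{eq:growth}. Otherwise, add $d_y$ neurons to each hidden layer and set
\begin{equation}\label{eq:pad}
\tilde A_k=\begin{pmatrix}A_k&|\rho|^{1/2}I\end{pmatrix},\qquad\tilde B_k=\begin{pmatrix}B_k\\-|\rho|^{-1/2}\rho\end{pmatrix}.
\end{equation}
Then $\tilde A_k\tilde B_k=V$ and $\sS(\tilde z)=\sS(z)+O(|\rho|)$.

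Appending zero neurons does not change $\delta$. To see this, let $Z_k=(A_k^T,\,B_k)$ and $Z_k^*=((X_k^*)^{1/2}\Vo^T,\,(X_k^*)^{-1/2}\Vi)$. Then
\[
\delta^2=\sum_k\min_{O_k^TO_k=I_r}|Z_k-O_kZ_k^*|^2=\sum_k\big(|Z_k|^2+|Z_k^*|^2-2\|Z_k(Z_k^*)^T\|_*\big),
\]
and zero rows of $Z_k$ do not affect the right side. Hence $\delta(z)\le\delta(\tilde z)+C|\rho|^{1/2}$. Applying \eqref{eq:growth} to $\tilde z$ in the wider architecture proves the lower bound.

\medskip\noindent Step 2: Multipliers and the upper bound in (a).

Put $F_k=\Phi(Q_{k-1})$ and $E_k=\Psi(P_{k+1})$. Then $\nabla_{A_k}\sS=2F_kA_k$ and $\nabla_{B_k}\sS=2B_kE_k$. Define
\[
\mu_k(z)=B_kE_kB_k^T-A_k^TF_kA_k .
\]
We claim that a point of $\cZ(V)$ has all $\mu_k=0$ if and only if it lies in $\cZ_*$. By \eqref{eq:gradX},
\[
\mu_k(z(X,O))=-O_kX_k^{1/2}(\nabla_{X_k}\bar S)X_k^{1/2}O_k^T,
\]
so $\mu_k=0$ on $\cZ_*$. Conversely, $F_k$ and $E_k$ are positive definite on $\cZ(V)$. If $\mu_k=0$, then $A_k^T$ and $B_k$ have the same range, whose dimension is $\operatorname{rank}(A_kB_k)=r$. The projection in Step~3 of Appendix~\ref{app:static} then leaves the point unchanged, so the point has the form $z(X,O)$. The last display shows that $X$ is critical, so $X=X^*$. This proves the claim.

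Now work at $z^*$ and drop the index $k$. The matrix $\Pi=(A^*)^+A^*=B^*(B^*)^+$ is an orthogonal projector, and $A^*(A^*)^+=p$ and $(B^*)^+B^*=q$. Set
\[
\Lambda=FA^*(B^{*T})^++(A^{*T})^+B^*E(I-q).
\]
Then $\Lambda B^{*T}=FA^*$. Using $\mu=0$, we also get $A^{*T}\Lambda=B^*Eq+B^*E(I-q)=B^*E$. Hence $z^*$ is a critical point of the polynomial
\[
\mathcal L(z)=\sS(z)-2\sum_k\langle\Lambda_k,A_kB_k-V\rangle,
\]
whose coefficients are bounded uniformly in $z^*\in\cZ_*$. Taylor expansion at $z^*$ gives
\begin{equation}\label{eq:taylor}
\mathcal L(z)-S_*=O(\delta^2),\qquad\langle\nabla\mathcal L(z),z-z^*\rangle=2(\mathcal L(z)-S_*)+O(\delta^3).
\end{equation}
Since $\mathcal L(z)=S(\theta)+O(|\rho|)$, the upper bound in (a) follows.

\medskip\noindent Step 3: Reduction of (b).

We take $v$ from Lemma~\ref{lem:lift}, with matrices that satisfy $|Y_k|\le C\delta$ for $0<k<D$. The bound on $\langle\nabla L,v\rangle$ is then automatic. Write $\alpha_k=A_k-A_k^*$ and $\beta_k=B_k-B_k^*$. Since $(I-p)A_k^*=0$ and $B_k^*(I-q)=0$,
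\begin{equation}\label{eq:ends}
Y_DA_k=-(I-p)\alpha_k+O(|\rho|),\qquad B_kY_0=\beta_k(I-q)+O(|\rho|).
\end{equation}
In particular, $Y_DW_D=Y_DA_{D-1}$ and $W_1Y_0=B_1Y_0$ are $O(\delta)$. This gives $|v|\le C(1+|\theta|)\delta$. Moreover $\dot z=O(1)$ and $\dot W=O(|\rho|)$, so
\begin{equation}\label{eq:chain}
\langle\nabla S,v\rangle=\langle\nabla\sS(z),\dot z\rangle+O(|\rho|)=\langle\nabla\mathcal L(z),\dot z\rangle+O(|\rho|).
\end{equation}
It remains to choose the matrices $Y_k$.

\medskip\noindent Step 4: Near the minimizers.

Dropping $k$ again, take $Y=-\beta(B^*)^++(A^*)^+\alpha(I-\Pi)$. Then $|Y|\le C\delta$ and $YB^*=-\beta q$. The identity $A^*\beta=p(\rho-\alpha B^*-\alpha\beta)$ gives
\[
A^*Y=p\alpha\Pi+p\alpha(I-\Pi)+O(\delta^2+|\rho|)=p\alpha+O(\delta^2+|\rho|).
\]
Together with \eqref{eq:ends}, this shows that $\dot z=-(z-z^*)+O(\delta^2+|\rho|)$. By \eqref{eq:chain}, \eqref{eq:taylor} and part (a),
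\[
\langle\nabla S,v\rangle=-2(S-S_*)+O(\delta^3+|\rho|)\le-c\delta^2+C|\rho|,
\]
provided that $\delta\le\delta_0$ for a small constant $\delta_0>0$.

\medskip\noindent Step 5: Away from the minimizers.

Let $\delta\ge\delta_0$. By the claim in Step~2 and compactness, $\sum_k|\mu_k(z)|^2\ge c$ once $\rho_0$ is small enough. Take $Y_k=-K_2\mu_k(z)$. Then
\[
\langle\nabla\sS(z),\dot z\rangle=-2K_2\sum_k|\mu_k(z)|^2+O(1),
\]
where the last term comes from $Y_0$ and $Y_D$ and does not depend on $K_2$. Fix $K_2$ so that the right side is at most $-1$. Since $\delta_0\le\delta\le C$, we have $|Y_k|\le C\delta$, and \eqref{eq:chain} gives the required bound.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ratio}, parts (ii)--(iv)}\label{app:ratio}
\begin{proof}
Step 1: The bound at depth $D$.

Keep the notation of the proof of (i). View $\alpha=(k,i,j)$ as an edge from the vertex $(k-1,j)$ to the vertex $(k,i)$, carrying the flow $\varphi_\alpha=h_\alpha n_\alpha e^{w_\alpha}$. Stationarity of \eqref{eq:exp} in each $\zeta_{k,i}$ says that the flow is conserved at every vertex with $0<k<D$.

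There are at most $Dd^2$ edges. Repeatedly choose a path of positive flow from layer $0$ to layer $D$, and subtract its smallest edge flow along it. Each subtraction empties an edge, so $\varphi$ is a sum of constant flows $\varphi_\pi$ along at most $Dd^2$ paths $\pi$. The numbers $w_\alpha$ sum to zero along each path. Therefore
\[
\varphi_\pi\le\Big(\prod_{\alpha\in\pi}\varphi_\alpha\Big)^{1/D}=\Big(\prod_{\alpha\in\pi}h_\alpha n_\alpha\Big)^{1/D}\le\frac{T_{\min}}D\Big(\prod_{\alpha\in\pi}n_\alpha\Big)^{1/D}.
\]
As $1\le n_\alpha\le\kappa$, this gives $\varphi_\pi/n_\alpha\le\kappa^{1-1/D}T_{\min}/D$ for each $\alpha\in\pi$. Since $T_*=\sum_\pi\sum_{\alpha\in\pi}\varphi_\pi/n_\alpha$, part (ii) follows.

\medskip\noindent Step 2: Diagonal examples.

Both examples below have all widths equal to $D$ and $V=\Vo=\Vi=I$. They satisfy
\[
\cH(u,v)=\sum_{i,j}h_{ij}u_i^2v_j^2,\qquad\cN(u,v)=\sum_{i,j}h_{ij}n_{ij}u_i^2v_j^2,
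\]
where $h_{ij}>0$ and the numbers $n_{ij}$ take exactly the two values $1$ and $\kappa$. Their relative condition number is thus $\kappa$. The maps $\Phi$ and $\Psi$ take diagonal values, so $X^*=\mathcal F(X^*)$ is diagonal. For diagonal tuples,
\begin{equation}\label{eq:diag}
\bar S=\sum_{k,i,j}h_{ij}n_{ij}e^{\zeta_{k,i}-\zeta_{k-1,j}},\qquad T=\sum_{k,i,j}h_{ij}e^{\zeta_{k,i}-\zeta_{k-1,j}}.
\end{equation}

\noindent Step 3: Specht's ratio is optimal.

Fix an integer $0<D'<D$. Let $n_{ij}=n_j$, where $n_j=1$ for $j\le D'$ and $n_j=\kappa$ otherwise. For a small rational $\varepsilon>0$, let
\[
h_{ij}=\frac{1-\varepsilon}D\,\mathbf 1[i\equiv j+1 \bmod D]+\frac\varepsilon{D^2}.
\]
With frequency $h_{ij}$, the input is the $j$-th basis vector and the label is a pair $(i,y')$, where $y'=\mathbf 1[i=j]\pm\sqrt{n_{ij}}$ and the two signs are equally frequent. The loss is $\phi(w,(i,y'))=\frac12(w_i-y')^2$. This is a finite data set of the form in Step~2. Taking $\zeta=0$ shows that $T_{\min}\le D$.

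At $\varepsilon=0$, the function $\bar S$ in \eqref{eq:diag} is a sum over $D$ disjoint paths. Each path contributes $\frac1D\sum_jn_jt_j$, where the exponential factors $t_j>0$ are subject only to $\prod_jt_j=1$. This function of $\zeta$ is convex and has a unique minimizer, given by $t_j=(\prod_in_i)^{1/D}/n_j$. The convex functions $\bar S$ converge to it locally uniformly as $\varepsilon\to0$, so their minimizers converge as well. With $s=D'/D$, we obtain
\[
\liminf_{\varepsilon\to0}\frac{T_*}{T_{\min}}\ge\frac1D\sum_jt_j=\kappa^{-s}\big(1+s(\kappa-1)\big).
\]
At $s=1/\log\kappa-1/(\kappa-1)\in(0,1)$, the right side equals $\Sp(\kappa)$. Approximating this $s$ by fractions $D'/D$ proves (iii).

\medskip\noindent Step 4: The power $1-1/D$ is optimal.

Let $n_{ij}=\kappa$ if $i=j+1$, and $n_{ij}=1$ otherwise. The input $x$ is the $j$-th basis vector, with $j$ uniform. The label is $y=x+\epsilon$, where $\epsilon_i=\pm\sqrt{n_{ij}}$ with independent uniform signs. With the loss $\frac12|w-y|^2$, this is of the form in Step~2 with $h_{ij}=1/D$. Taking $\zeta=0$ shows that $T_{\min}\le D^2$.

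At the test point $\zeta_{k,i}=(\mathbf 1[i\le k]-k/D)\log\kappa$, every term satisfies $n_{ij}e^{\zeta_{k,i}-\zeta_{k-1,j}}\le\kappa^{1-1/D}$. Hence $S_*\le D^2\kappa^{1-1/D}$. At the minimizer, each term of $\bar S$ is at most $S_*$. The terms with $(i,j)=(k,k-1)$ give
\[
e^{\zeta_{k,k}-\zeta_{k-1,k-1}}\le D^3\kappa^{-1/D}\qquad(2\le k\le D).
\]
Multiplying these inequalities and using $\zeta_{D,D}=0$ gives $e^{\zeta_{1,1}}\ge D^{-3(D-1)}\kappa^{1-1/D}$. The terms of $T$ with $k=i=1$ sum to $e^{\zeta_{1,1}}$, which proves (iv).
\end{proof}

\subsection{Proof of Corollary~\ref{cor:schedules}}
\begin{proof}
A constant schedule with at most $\varepsilon\eta^{-5/2}$ epochs satisfies \eqref{eq:schedule}, and has $s_t=t\eta^2$. This gives (i). For (ii), the condition $a>2/5$ makes $\sum_t\eta_t^{5/2}$ tend to zero as $t_0\to\infty$. The condition $a<1/2$ gives
\[
\eta_t/\eta_{t+1}\le1+\frac1{t+t_0}\le1+t_0^{2a-1}\eta_t^2,
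\]
so \eqref{eq:schedule} holds for large $t_0$. Since $s_t$ grows like $t^{1-2a}$, the claim follows from Theorem~\ref{thm:dynamic}.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:independent}}
\begin{proof}
Step 1: The formula.

Here $\Phi(Q)=\Tr(\Sigma_xQ)\Sigma_\epsilon$ and $\Psi(P)=\Tr(\Sigma_\epsilon P)\Sigma_x$. Take a compact singular value decomposition $\Sigma_\epsilon^{1/2}V\Sigma_x^{1/2}=\mathsf L\Delta\mathsf R$, so that $\Omega=\mathsf L\Delta\mathsf L^T$. Choose $\Vo=\Sigma_\epsilon^{-1/2}\mathsf L\Delta^{1/2}$ and $\Vi=\Delta^{1/2}\mathsf R\Sigma_x^{-1/2}$.

Consider $X_k=c_kI$, and put $a_k=\Tr(\Sigma_\epsilon P_k)$ and $b_k=\Tr(\Sigma_xQ_k)$. For $0<k<D$ we have $a_k=c_k\omega$ and $b_k=\omega/c_k$. The fixed point equation is $c_k^2b_{k-1}=a_{k+1}$, which is equivalent to $a_kb_{k-1}=a_{k+1}b_k$. The product of the $D$ numbers $a_kb_{k-1}$ is always
\[
\vartheta^D:=\omega^{2D-2}\Tr\Sigma_\epsilon\Tr\Sigma_x .
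\]
Choose $c_1,\dots,c_{D-1}$ in turn so that the first $D-1$ of these numbers equal $\vartheta$. Then so does the last, and $X=X^*$. Substituting into $T=\sum_kb_{k-1}\Tr P_k$ gives \eqref{eq:xu}. Setting $\Sigma_\epsilon=I$ gives $T_{\min}=D\hat\vartheta$, where $\hat\vartheta^D=\hat\omega^{2D-2}d_y\Tr\Sigma_x$ and $\hat\omega=\|V\Sigma_x^{1/2}\|_*$.

\medskip\noindent Step 2: The upper bound.

Rescale so that $I\preceq\Sigma_\epsilon\preceq\kappa I$. Monotonicity of $\#$ gives
\[
\Tr(\Sigma_\epsilon^{-1}\Omega)=\Tr\big(\Sigma_\epsilon^{-1}\#(V\Sigma_xV^T)\big)\le\hat\omega .
\]
Also $\omega^2\le\lambda_{\max}(\Sigma_\epsilon)\hat\omega^2$. The bounds $\omega\le\sqrt\kappa\,\hat\omega$ and $\Tr\Sigma_\epsilon\le\kappa d_y$ give $\vartheta\hat\omega/\omega\le\sqrt\kappa\,\hat\vartheta$. The bound $\omega^2\le\hat\omega^2\Tr\Sigma_\epsilon$ gives $\vartheta\le\hat\vartheta\Tr\Sigma_\epsilon$. Hence $T_*\le((D-1)\sqrt\kappa+d_y)\hat\vartheta\le\max(\sqrt\kappa,d_y)T_{\min}$.

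\medskip\noindent Step 3: Finite samples.

By the strong law of large numbers, the empirical quantities $V_n$, $\cH_n$ and $\Phi_n$ converge almost surely to $V$, $\cH$ and $\Phi$. So both assumptions hold for large $n$, although $V_n$ may have larger rank than $V$. Let $z_n$ be a minimizing tuple for the sample.

Padding a point of $\cZ_*$ as in \eqref{eq:pad}, with $\rho=V-V_n$, produces a tuple with product $V_n$ and empirical fluctuation $S_*+o(1)$. The minimal value does not depend on the widths, so the empirical fluctuation of $z_n$ is at most $S_*+o(1)$. The argument of Lemma~\ref{lem:coercive} then bounds $z_n$. Every limit point of $z_n$ lies in $\cZ(V)$ and has $\sS\le S_*$, so it lies in $\cZ_*$ by \eqref{eq:growth}. Thus the spectrum of $J(z_n)^T\cH_nJ(z_n)$ converges to $(\lambda_i^*)$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:softmax}}
\begin{proof}
Given $x$, let $\pi$ be the vector of predicted class probabilities. The gradient of the loss in the logits is $\pi$ minus the one-hot label, so its conditional second moment is $\diag(\pi)-\pi\pi^T$. This matrix is also the Hessian of the loss in the logits. Hence $\cN(u,v)=\cH(u,v)$ for all $u$ and $v$, and $S=T$ on $\cM$.
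\end{proof}

\end{document}
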